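# Detecting an Epidemic When Almost Every Node Is Infected

Claude

*Autonomous unpublished manuscript*

***Abstract*—One snapshot shows which of the $n$ nodes of a weighted network report an infection, each infected node reporting with a fixed probability $q$. Did the infection spread along the edges from one source, or did it strike nodes independently? Milling, Caramanis, Mannor and Shakkottai gave a test that works while a constant fraction of the nodes is expected to stay healthy. We determine how few healthy nodes are needed, for graphs with bounded degrees and weights and for infections of diverging size. If the parameters of the random sickness are known and matched to the epidemic, $\omega(\sqrt n)$ healthy nodes in expectation suffice. If they are unknown, a linear-time test succeeds provided that $n^{\gamma+\epsilon}$ nodes are healthy with high probability, where $\gamma=\frac34-\frac1{4(\Delta-1)}$ and $\Delta$ is a weighted maximum degree. For $q<1$, neither the order $\sqrt n$ nor the exponent $\gamma$ can be lowered, by any test, on suitable regular graphs of every sufficiently large fixed degree.**

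## I. Introduction

An operator who sees many failing machines, or many sick people, needs to know whether the trouble passes between neighbors or has an outside cause. The question gets harder as the infection fills the network. Nearly all the silent nodes are then infected nodes that did not report, and the few healthy ones are hidden among them.

The main theorem of Milling, Caramanis, Mannor and Shakkottai [1, Theorem 3] separates the two causes when the epidemic covers a ball of $\log^2 n$ nodes and has expected size at most $(1-\epsilon)n$. This is order-optimal in the number of infected nodes, but it leaves open how many *healthy* nodes are needed. We answer that question in the worst case over graphs.

### A. Related Work

The testing problem is studied on unweighted graphs in [2], and on weighted graphs in [1]. Meirom et al. [3] count local hotspots, which handles heavy noise and infections of linear size. Khim and Loh [4] calibrate the number of edges between infected nodes by permutation, and our statistic $T_2$ is a centered form of theirs. To our knowledge, no earlier work identifies the detection threshold as the infected fraction tends to one.

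The closest mathematical work concerns the sites missed by a random walk. Miller and Peres [5] find a square-root threshold for detecting these sites under noise. From them we take the method of bounding a truncated second moment through the intersection of two independent copies. Adjacent pairs appear as the obstruction to uniformity of late points in [6], [7]. Exposing a random regular graph along a growing infection is a standard technique [8], [9].

### B. Main Contributions and Discussion

Assume bounded degrees and weights, no isolated nodes, fixed $q$, and an infection whose size tends to infinity, however slowly. Put
$$\gamma(\Delta)=\frac34-\frac1{4(\Delta-1)},$$
where $\Delta$ is the weighted degree bound of Section II-C.

- **Known parameters.** The condition $E|S|\le(1-\epsilon)n$ of [1] on the infected set $S$ can be replaced by $E|S|\le n-\omega(\sqrt n)$ (Theorem 2). This test uses the exact rate of the matched random sickness.
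- **Unknown parameters.** A test that sees only the weighted graph and the reports succeeds if $n^{\gamma(\Delta)+\epsilon}$ nodes are healthy with high probability (Theorem 1). In particular, $n^{3/4}$ always suffices.
- **Optimality.** For $q<1$ and every integer $\Delta\ge10^8$, there are $\Delta$-regular graphs on which no test improves the exponent $\gamma(\Delta)$ or the order $\sqrt n$ (Theorems 3 and 4). We have not optimized the constant $10^8$.

To see where $\gamma$ comes from, take a $\Delta$-regular graph with healthy fraction $\delta$. A lone healthy node resists $\Delta$ edges, while a healthy adjacent pair resists only $2\Delta-2$. One therefore expects $n\delta^{2-2/\Delta}$ healthy pairs. This exceeds the noise level $\sqrt n$ exactly when $n\delta>n^{\gamma}$.

We do not treat the false positives and missing edges considered in the later sections of [1].

## II. Model and Algorithm

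### A. The Infection Process

Let $G=(V,E)$ have $n$ nodes. Edge $uv$ has a rate $\lambda_{uv}$, the reciprocal of its weight in [1]. Each ordered pair of neighbors $(u,v)$ carries an independent Poisson clock of rate $\lambda_{uv}$, running at all real times.

In an *epidemic*, all nodes are healthy until time $0$, when a uniformly random source is infected. After that, a ring of $(u,v)$ infects $v$ if $u$ is infected. At a deterministic time $t=t^{(n)}$, the infected set is $S$ and the healthy set is $H=V\setminus S$.

In a *random sickness*, nodes are infected independently with probability $p$. The sickness is *matched* if $np$ equals the expected size of the epidemic.

### B. The Reporting Process

Each infected node reports independently with a fixed probability $q\in(0,1]$. Let $Y_v$ indicate that $v$ reports, and put $R=\sum_vY_v$ and $\hat\rho=R/n$. A Type I error labels a random sickness an epidemic, and a Type II error does the reverse. We write "whp" for "with probability tending to one", and $C,c$ for positive constants independent of $n$.

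### C. Graphs

Degrees lie between $1$ and a constant $D$, and rates lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Put $\Lambda_u=\sum_{v\sim u}\lambda_{uv}$. Let $\Delta\ge2$ be a constant such that
$$\Lambda_u\le\Delta\lambda_{uv}\quad\text{for all neighbors }u,v.$$
With equal rates, $\Delta$ is simply a bound on the degrees. We write $e(A)$ for the number of edges inside a node set $A$.

Let $\eta=1/\log\log n$, and let $U$ be the set of nodes $u$ with $\Lambda_v\le(1+\eta)\Lambda_u$ for every neighbor $v$. From any node outside $U$ we can move to a neighbor whose $\Lambda$ is larger by a factor $1+\eta$. Every node is therefore within $O(1/\eta)$ hops of $U$, so $|U|\ge n^{1-o(1)}$.

### D. Algorithm

Let $T_1$ be the sum of the absolute values of the coefficients of the polynomial
$$P(x)=\sum_v\Big[Y_v\prod_{u\sim v}(x-Y_u)-\hat\rho\,(x-\hat\rho)^{\deg v}\Big].$$
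Also let
$$T_2=\sum_{uv\in E}(Y_u-\hat\rho)(Y_v-\hat\rho),\qquad T_3=\sum_{u\in U}(Y_u-\hat\rho).$$

> **Algorithm 1** Neighborhood Algorithm
>
> **Input:** Weighted graph $G$; reports $Y$
>
> Set $\theta=\log(2+R)$. Return Epidemic if $\max(T_1,T_2,T_3)>\theta\sqrt R$, and Random Sickness otherwise.

The *calibrated* version is also given $p$ and $q$. It uses $\theta=\min\{\log(2+R),\,((1-p)\sqrt n)^{1/2}\}$, and it includes $T_0=|R-npq|$ in the maximum. Both versions take $O(n)$ arithmetic operations.

## III. Fundamental Problem and Main Results

We first bound the Type I error. We then describe the healthy sets that the algorithm could miss, and show that an epidemic does not produce them.

**Lemma 1:** Under a random sickness with $np\to\infty$, each $T_i$ is $O_P(\sqrt R)$.

*Proof:* Let $\rho=pq$. Then $n|\hat\rho-\rho|=O_P(\sqrt{n\rho})$, which handles $T_0$ and gives $R/(n\rho)\to1$ in probability. Replacing $\hat\rho$ by $\rho$ changes $T_2$, $T_3$ and each coefficient of $P$ by $O(n|\hat\rho-\rho|)$. Each then becomes a sum of $O(n)$ centered terms of variance $O(\rho)$, with every term independent of all but $O(1)$ others. Chebyshev's inequality finishes the proof. ∎

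**Lemma 2:** Consider an epidemic in which $|S|$ and $\theta$ tend to infinity in probability, and let $\delta=|H|/n$. Whp, either $\max(T_1,T_2,T_3)>\theta\sqrt R$ or all of the following hold:

(a) $\delta\le n^{-1/(3D)}$;

(b) $e(H)\le D\delta|H|+C\theta\sqrt n$;

(c) $|H\cap U|\ge\delta|U|-C\theta\sqrt n$.

*Proof:* Condition on $S$, with $|S|\ge2$. Replacing $\hat\rho$ by $q(1-\delta)$ changes $P(q)$, $T_2$ and $T_3$ by $O_P(\sqrt{|S|})$. Each is then a function of $|S|$ independent bits with bounded differences, so it has variance $O(|S|)$.

Every infected node has an infected neighbor. Hence $Y_v\prod_{u\sim v}(q-Y_u)$ has mean zero for every $v$. Also, $Y_u-q(1-\delta)$ has mean $q(\delta-1_H(u))$. Up to errors $O_P(\sqrt{|S|})$, we obtain
$$T_1\ge|P(q)|\ge q|S|(q\delta)^D,\quad T_2\ge q^2\big(e(H)-D\delta|H|\big),\quad T_3=q\big(\delta|U|-|H\cap U|\big).$$
Suppose all three statistics are at most $\theta\sqrt R$. The last two bounds give (b) and (c). The first gives $\delta^D\le C|S|^{-1/2}\log|S|$, which forces $|S|>n/2$ and then (a). ∎

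The next lemma holds with high probability. A bound in expectation would not suffice, since rare slow epidemics can dominate the expected number of healthy pairs.

**Lemma 3:** For any sequence of times $t$, whp
$$e(H)+1\ \ge\ n^{1-o(1)}\big(|H\cap U|/n\big)^{2-2/\Delta}.$$

*Proof:* Fix the source and let $K=\log^2n$. Split $U$ into $O(1/\eta)$ classes $U'$, each with a value $\Lambda$ such that $\Lambda\le\Lambda_u\le(1+\eta)\Lambda$ on $U'$. For an edge $uv$ with $u\in U'$,
$$\Lambda_u+\Lambda_v-2\lambda_{uv}\le\beta\Lambda,\qquad\beta=(2+\eta-2/\Delta)(1+\eta)\ge1.$$
For an integer $\ell\ge0$, let $m_\ell$ count the edges that touch $U'$ and have both ends healthy at time $t-\ell$.

Condition on the process up to time $t-\ell$. Call such an edge $uv$ *quiet* if no clock from a third node into $u$ or $v$ rings in $(t-\ell,t]$. This has probability at least $e^{-\beta\Lambda\ell}$, independently for node-disjoint edges. So the number of quiet edges has variance at most $2D$ times its mean. A quiet edge lies inside $H$ unless it touches the source. By Chebyshev's inequality, with probability $1-O(1/K)$,
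$$m_\ell\le K(e(H)+1)e^{\beta\Lambda\ell}.\tag{1}$$
(If $m_\ell e^{-\beta\Lambda\ell}\le K$, there is nothing to prove.)

For $u\in H\cap U'$, let $\ell(u)$ be the least integer $\ell\ge0$ such that $u$ has a healthy neighbor at time $t-\ell$. If $\ell(u)>\ell$, then no clock into $u$ rings in $(t-\ell,t]$. So the number of $u$ with $\ell(u)>\ell$ has mean at most $ne^{-\Lambda\ell}$. Likewise, given the process up to time $t-\ell$, the number with $\ell(u)=\ell$ has mean at most $2m_\ell e^{-\Lambda(\ell-1)}$. By Markov's inequality, with probability $1-O(1/K)$,
$$\#\{\ell(u)>\ell\}\le Kne^{-\Lambda\ell},\qquad\#\{\ell(u)=\ell\}\le Km_\ell e^{-\Lambda\ell}.\tag{2}$$

Whp, (1) and (2) hold for all classes and all $\ell\le C\log n$. Take the class that maximizes $x=|H\cap U'|$. We may assume $x\ge1$. Let $L$ be the least integer with $Kne^{-\Lambda L}\le x/2$. Summing over $\ell\le L$ gives
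$$x/2\le(L+1)K^2(e(H)+1)e^{(\beta-1)\Lambda L},\qquad e^{\Lambda L}\le CKn/x.$$
Thus $e(H)+1\ge n^{1-o(1)}(x/n)^\beta$. Finally, $x\ge c\eta|H\cap U|$ and $\beta=2-2/\Delta+o(1)$. ∎

**Theorem 1:** Let $G$ be as in Section II-C, and fix $\epsilon>0$. Suppose that $|S|\to\infty$ in probability and that $|H|\ge n^{\gamma(\Delta)+\epsilon}$ whp. Then the Type II error of the Neighborhood Algorithm tends to $0$. So does its Type I error, for every random sickness with $np\to\infty$.

*Proof:* Lemma 1 gives the Type I claim. Suppose that the epidemic is missed and that the conclusions of Lemmas 2 and 3 hold. Since $\gamma\ge1/2$, (c) gives $|H\cap U|\ge\delta n^{1-o(1)}$. Hence
$$e(H)+1\ge n^{1-o(1)}\delta^{2-2/\Delta}.$$
Since $(\gamma-1)(2-2/\Delta)=-1/2$, the right side is at least $n^{1/2+\epsilon-o(1)}$. By (a), it also exceeds $n\delta^2$ by a positive power of $n$. This contradicts (b). ∎

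**Theorem 2:** Let $G$ be as in Section II-C. Suppose that $|S|\to\infty$ in probability and that $(n-E|S|)/\sqrt n\to\infty$. Then both errors of the calibrated algorithm tend to $0$ against the matched random sickness.

*Proof:* Lemma 1 again gives the Type I claim. Put $\bar h=E|H|$ and $\theta_0=(\bar h/\sqrt n)^{1/2}$, so that $\theta\sqrt n\le\theta_0\sqrt n=o(\bar h)$. Use Lemma 2(a), (b) and the statistic $T_0$. Outside an event of probability $o(1)$, a missed epidemic is in a state with
$$|S|\ge2,\qquad\big||H|-\bar h\big|\le C\theta_0\sqrt n,\qquad e(H)\le|H|/4.$$
Call the set of these states $\mathcal W$. In any of them, at least half of the healthy nodes have only infected neighbors, so the next infection occurs at rate at least $c\bar h$. Each value of $|H|$ is visited at most once. The expected total time spent in $\mathcal W$ is therefore $O(\theta_0\sqrt n/\bar h)=o(1)$.

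Given the source, the time of the first transmission has density at most $D\lambda_+$, and it is independent of the evolution measured from that moment. Integrating over it, the probability of being in $\mathcal W$ at time $t$ is at most $D\lambda_+$ times the expected time spent there. ∎

On a connected graph, $|S|\to\infty$ in probability as soon as $t\to\infty$. If only $q$ is known, the range of [1, Theorem 3] is still covered. Let Algorithm 1 also return Epidemic when $R>(1-\epsilon/2)qn$, and apply Lemmas 1 and 2(a).

## IV. The Last Healthy Nodes of a Random Regular Graph

For the lower bounds, we show that a moderate sample of the last healthy nodes looks uniform, even to an observer who knows the graph. We run the epidemic forward for about $n^{3/4}$ steps, and then run it backward from the sample.

### A. Setting

Fix an integer $d\ge10^8$ and $a\in[1/2,\gamma(d))$. Let $n$ be even and let all rates be $1$. Draw $G$ from the configuration model, which gives each node $d$ half-edges and matches them uniformly. The resulting multigraph is simple with probability bounded away from $0$ [10]. Set
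$$g=d-2,\quad\sigma=g/d,\quad\epsilon=(\gamma(d)-a)/2,\quad m=\lfloor n^{3/4}\rfloor,\quad M=m+\frac{m^2}{dn},$$
$$w=n^{-1/4}\log n,\quad\zeta=n^{-1/2+(1-a)/d}\log^3n,\quad k_1=\lceil n^{2a-1+\epsilon}\rceil.$$
Let $\mathcal H$ be the set of integers in $[n^a/\log n,\,n^a\log n]$. For $h\in\mathcal H$, put $\delta=h/n$, let $H_h$ be the last $h$ nodes to be infected, and define $t_0=O(\log n)$ by
$$e^{gt_0}(e^{\sigma M/n}-1)=\delta^{-\sigma}-1.$$
All estimates below are uniform in $h\in\mathcal H$. Since $(4-4/d)\gamma(d)=3-4/d$, for large $n$ we have
$$k_1^2\delta^{-4/d}\le n^{1-\epsilon},\qquad k_1/h\le n^{-1/4},\qquad h\le mn^{-1/(4d)}.\tag{3}$$
Consequently $k_1\zeta\to0$ and $k_1\delta^\sigma w\to0$. Also, $\zeta$ and $h^{-1/2}$ are $o(w)$.

*Growth steps.* To *expose* a node set $A$ is to reveal the edges inside it. Write $y=n-|A|$, let $B$ be the number of edges leaving $A$, and put $Z=dy-B$. Given the exposure, the outside half-edges joined to $A$ form a uniform $B$-subset, and the other $Z$ are matched uniformly.

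A *growth step* follows one leaving edge, adds its endpoint $v$, and exposes the new set $A'$. Let $J$ count the other edges from $v$ to $A$, together with the loops at $v$. Then
$$B'=B+g-2J,\qquad Z'=Z-2(d-1)+2J.$$
The first part of $J$ is hypergeometric, and each loop costs a factor $O(1/y)$ in probability. Hence
$$EJ=\frac{(d-1)B}{dy}+O\Big(\frac1y\Big),\quad\operatorname{Var}J\le C\,\frac{1+\min(B,Z)}y,\quad P(J\ge i)\le C\Big(\frac By\Big)^i.\tag{4}$$
The epidemic makes growth steps along uniformly chosen leaving edges. Let $B_j,Z_j$ be the values when $j$ nodes are infected. Given the graph and the order of infection, the holding times are independent exponentials with rates $B_j$. We compare $B_j$ with
$$b_j=2+dn(z-z^{1+\sigma}),\qquad z=1-j/n.$$

*Attempts.* A half-edge is *active* if its node is infected and its edge is unused. When an active half-edge rings, its edge becomes used. We call this an *attempt*, received by the node at the other end. Each attempt is made by a uniformly random active half-edge. Let $S_0$ be the infected set after $m$ attempts, and let $j_0=|S_0|$.

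### B. Typical Growth

**Lemma 4:** The event $\mathcal G$ that the following all hold has probability tending to $1$.

(G1) Every node set $A$ has $B\ge\min(|A|,n-|A|)$.

(G2) At least $m$ attempts occur. After each number $i\le m$ of attempts, at least $(1-w)(d+gi)$ half-edges are active. No node receives more than four of the first $m$ attempts.

(G3) For all $h\in\mathcal H$,
$$\sum_{j=1}^{n-h}\Big|\frac1{B_j}-\frac1{b_j}\Big|\le\zeta,\qquad\Big|\sum_{j=j_0}^{n-h-1}\frac1{B_j}-t_0\Big|\le2\zeta.$$

*Proof:* For (G1) we use the usual union bound [11]. Pair the half-edges of a set of size $s\le n/2$ one at a time. If fewer than $s$ pairings leave the set, then at least $(d-1)s/2$ stay inside, each with conditional probability at most $1.1s/n$. There are at most $(ed)^s$ choices for the positions of the leaving pairings. So (G1) fails with probability at most
$$\sum_{s\le n/2}\big[e^2d\,(n/s)(1.1s/n)^{(d-1)/2}\big]^s=o(1).$$

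For (G2), call an attempt a *collision* if its receiver is already infected. If $c_i$ of the first $i$ attempts are collisions, then $d+gi-dc_i$ half-edges are active. Attempt $i$ collides with conditional probability $O(i/n)$. Therefore
$$E\max_{i\le m}\frac{c_i}i\le\sum_{i\le m}\frac{P(\text{attempt }i\text{ collides})}i=O(m/n)=o(w).$$
Some node receives five attempts with probability $O(n(m/n)^5)=o(1)$. This proves (G2).

On (G2), the conditional collision probabilities sum to $(1+O(w))\sigma m^2/(2n)$. The martingale part of $c_m$ has variance $O(m^2/n)$. Since $j_0=m+1-c_m$ and $1-\sigma=2/d$, whp
$$-n\log(1-j_0/n)=M+O(n^{1/4}\log n).\tag{5}$$

For (G3), let $y=n-j\ge\min\mathcal H$. Expectations at index $j$ are restricted to the event that the epidemic reaches $j$ nodes. By (4), $B_{j+1}-B_j$ has conditional mean $g-(1+\sigma)B_j/y+O(1/y)$. By Taylor expansion, $b_j$ satisfies the same recursion. So $v_j=E(B_j-b_j)^2$ satisfies $v_1=O(1/n)$ and
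$$v_{j+1}\le(1-1/y)^2v_j+C\big(1+E\min(B_j,Z_j)\big)/y.$$
Here the spare contraction $\sigma/y$ absorbs the $O(1/y)$ drift error whenever $|B_j-b_j|$ exceeds a constant.

We always have $B_j\le gj+2$. Also $EZ_{j+1}\le(1-(1+\sigma)/y)EZ_j+C/y$, which gives $EZ_j\le Cy(y/n)^\sigma$. Divide the recursion for $v_j$ by $(y-1)^2$ and sum, using the bound on $B_j$ for $j\le n/2$ and the bound on $Z_j$ afterwards. The result is
$$\sqrt{v_j}\le C\min(j,y)\,(n/y)^{1/d}n^{-1/2}.$$
On (G1), both $B_j$ and $b_j$ are at least $\min(j,y)$. So the first sum in (G3), taken at the least $h$ and restricted to (G1), has expectation $o(\zeta)$. Markov's inequality gives the first bound.

Finally, $-g^{-1}\log(z^{-\sigma}-1)$ is an antiderivative of $1/(d(z-z^{1+\sigma}))$. Comparing the sum with the integral and using (5),
$$\sum_{j=j_0}^{n-h-1}1/b_j=t_0+O(n^{-1/2}\log n)=t_0+o(\zeta).$$
This gives the second bound. ∎

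### C. The Early Phase

Let $\Psi(A)=P(\text{(G2)},\ S_0\cap A=\emptyset\mid G)$ and $x=B/(dy)$. Write $\|\cdot\|_A$ for the $L^2$ norm over $G$, given the exposure of $A$.

**Lemma 5:** If $y\ge n/2$ and $x\le1/2$, then $\|\Psi(A)\|_A\le(1-x)^{m/2}$. If also $x\le n^{-1/4-\epsilon/4}$, then $\|\Psi(A)\|_A\le(1+o(1))(1-x)^M$, uniformly in $A$.

*Proof:* We may assume $x>0$. Let $N=dy$, and reveal pairings only when attempts need them. After $i$ pairings that avoid $A$, the next one hits $A$ with probability $B/(N-2i)\ge x$. Otherwise it is uniform among the other unmatched outside half-edges. Since $\Psi^2\le\Psi$, the first bound follows.

*Step 1: two runs.* Make two independent runs of $m$ attempts on the same graph, from any two sources outside $A$. If they share $Q$ edges, they need $2m-Q$ pairings. Let $E'$ refer to the process in which every pairing is uniform among the unmatched outside half-edges, restricted to the event that both runs satisfy (G2). The probability that both runs satisfy (G2) and avoid $A$ is
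$$E'\prod_{i<2m-Q}\Big(1-\frac B{N-2i}\Big)\le(1-x)^{2m}e^{-4xm^2/N+o(1)}\,E'e^{x'Q}.$$
Here we used $1-B/(N-2i)\le(1-x)e^{-2ix/N}$, and we put $x'=-\log(1-x)+4xm/N=x(1+O(w))$. Since $N\le dn$ and $x^2m^2/n\to0$, it suffices to prove
$$E'e^{x'Q}\le\exp\big(2xm^2/N+o(1)\big).\tag{6}$$

*Step 2: walks in the first run.* Fix the first run. Let $\mathcal E$ be the $2m$ half-edges of its used edges, and let $\bar e$ be the partner of $e\in\mathcal E$. For any half-edge $f$, let $K(f)$ consist of the members of $\mathcal E\setminus\{f\}$ at the node of $f$. For functions on $\mathcal E$, define $(T\phi)(e)=\sum_{e'\in K(\bar e)}\phi(e')$.

Orient each used edge toward its receiver. Out-degrees are at most $d$ and in-degrees at most $4$, so the adjacency matrix of the used edges has norm at most $4\sqrt d$. Since $T^r1$ counts non-backtracking walks of length $r$ along these edges,
$$\|T^r1\|_2\le C\sqrt m\,(4\sqrt d)^r,\qquad\|T^r1\|_\infty\le Cm^{1/4}(2d^{3/4})^r.$$
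The second bound is the geometric mean of the first and the trivial bound $d^r$.

For $0\le i<m$, put $p_i=1/((1-w)(d+gi))$ and
$$P_i=\sum_{l=i}^{m-1}p_l\le\frac2g\Big(1+\log\frac m{i+1}\Big),\qquad\Theta_i=\sum_{r\ge0}\frac{(2P_i)^{r+1}}{(r+1)!}\,T^r1.$$
With $\Theta_m=0$, convexity gives $\Theta_i\ge\Theta_{i+1}+2p_i(1+T\Theta_{i+1})$. For $d\ge10^8$ we have $16\sqrt d/g\le1/4$ and $8d^{3/4}/g\le1/12$. Hence
$$\|\Theta_i\|_2\le C\sqrt m\,\big(m/(i+1)\big)^{1/4},\qquad\|\Theta_i\|_\infty\le Cm^{1/3}\le Cn^{1/4}.\tag{7}$$

*Step 3: a potential.* Write $\hat z=(e^{x'z}-1)/x'$. Starting from $\phi_m=0$, define on $\mathcal E$
$$\chi_i=1+T\phi_{i+1}-\phi_{i+1},\qquad\phi_i=\phi_{i+1}+p_i\hat\chi_i.$$
For $f\notin\mathcal E$, put $\chi_i(f)=\sum_{e\in K(f)}\phi_{i+1}(e)$.

We claim that $\chi_i\ge0$ and $0\le\phi_{i+1}\le\Theta_{i+1}$. This is clear for $i=m-1$. If it holds for $i$, then (7) gives $x'\chi_i=o(1)$, so $\hat\chi_i\le\chi_i+x'\chi_i^2\le2\chi_i$. Hence $0\le\phi_i\le\Theta_i$, and on $\mathcal E$,
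$$\chi_{i-1}=\chi_i+p_i(T\hat\chi_i-\hat\chi_i)\ge(1-2p_i)\chi_i\ge0.$$
The claim follows by downward induction.

After $i$ attempts of the second run, let $Q_i$ be the number of shared edges so far, plus the sum of $\phi_i$ over the active members of $\mathcal E$. Then $Q_m=Q$ and $x'Q_0=o(1)$. Moreover,
$$Q_{i+1}-Q_i\le\chi_i(f)-p_i\sum_{e\in\mathcal E\text{ active}}\hat\chi_i(e),$$
where $f$ is the ringing half-edge if that lies in $\mathcal E$, and is its newly drawn partner otherwise.

While the active count obeys (G2), each active member of $\mathcal E$ is $f$ with probability at most $p_i$. Each half-edge outside $\mathcal E$ is $f$ with probability at most $1/(N-4m)$. Put $I_i=\sum_{f\notin\mathcal E}\hat\chi_i(f)$. Using $e^{x'\chi}=1+x'\hat\chi$, the conditional mean of $e^{x'(Q_{i+1}-Q_i)}$ is at most $e^{x'I_i/(N-4m)}$. Killing the run when (G2) fails, we get
$$E'e^{x'Q}\le\exp\Big(o(1)+\frac{x'}{N-4m}\sum_{i<m}I_i\Big).$$

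*Step 4: summing.* Each $e\in\mathcal E$ lies in $K(f)$ for exactly $d-1$ half-edges $f$. So $\chi_i$ sums to $2m+g\|\phi_{i+1}\|_1$ over all half-edges, and
$$I_i\le2m+g\|\phi_{i+1}\|_1+x'\|\chi_i\|_2^2-\frac{\|\phi_i\|_1-\|\phi_{i+1}\|_1}{p_i}.$$
Summation by parts and (7) give
$$\sum_iI_i\le2m^2+wg\sum_i\|\phi_i\|_1+x'\sum_i\|\chi_i\|_2^2\le2m^2(1+O(w)).$$
Since $xwm^2/n\to0$, this proves (6). ∎

### D. The Late Phase

Let $\Phi(A,t)$ be the probability, given $G$, that (G1) and (G2) hold and all of $A$ is healthy $t$ time units after attempt $m$. For $k_1\le k\le h$, put $\alpha=k/\sigma$. We write $\mathrm{err}$ for any term that is $o(1)$ when $k=k_1$, and $O(k)$ uniformly in $k$. An unmarked norm is an $L^2$ norm.

**Lemma 6:** For a fixed set $A$ of $k$ nodes, with $k_1\le k\le h$,
$$\|\Phi(A,t_0+w)\|\le\delta^k\exp\Big(\frac{\alpha^2}{2m}-dkw+\mathrm{err}\Big).$$

*Proof:* Keep $k$ fixed. For now, let $A$ range over all exposed sets with $y\ge n/2$ and $x\le1/2$.

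*Step 1: a recursion.* The epidemic is first-passage percolation with independent exponential edge times, and passage times are symmetric. So, on (G1), $\Phi(A,t)=E[\Psi(A_t)\mid G]$, where $A_t$ is an epidemic started from the whole set $A$. Put $\mathcal N(A,t)=\|\Phi(A,t)\|_A$. Conditioning on the first jump of $A_t$ and applying Minkowski's inequality,
$$\mathcal N(A,t)\le e^{-Bt}\mathcal N(A,0)+\int_0^te^{-B(t-u)}\sum_{\text{leaving edges}}\|\mathcal N(A',u)\|\,du.\tag{8}$$
The inner norm is over the growth step along the given edge.

Let $\vartheta=n^{-3k}$. Call $A$ *interior* if $|A|\le B$ and $x<6k(\log n)/m$. By (3), interior sets have $x=o(1)$ and $|A|=o(n)$, so their successors stay in our range. For any other $A$ we have $\mathcal N(A,t)\le\mathcal N(A,0)\le\vartheta$, either because (G1) fails or by Lemma 5.

*Step 2: a comparison function.* Let $M'=M$ if $k=k_1$, and $M'=M/3$ otherwise. Let $W$ be the minimum of $2M$ and a unit-scale Gamma variable of shape $M'$. Define $X=X(A)$ and $s=s(t)$ by
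$$X=\frac{dn}g\cdot\frac BZ,\qquad e^{s(t)}-1=e^{gt}(e^{\sigma W/n}-1).$$
Then $X\ge B/g$ and $s'=g(1-e^{-s})$. For $t\le t_0+w$ we have $e^s\le C\delta^{-\sigma}$. Since $1-x=(1+\sigma X/n)^{-1}$, Lemma 5, (3) and the Gamma Laplace transform give
$$\mathcal N(A,0)\le(1+o(1))\,E_We^{-s(0)X}\quad\text{for interior }A.\tag{9}$$

Let $\kappa=C_1(k\log n)^2/n$ for a large constant $C_1$, and put $\Omega(A,t)=e^{\kappa t}(e^{-sX}+\vartheta)$. We claim that for every $W$, every interior $A$ and all $t\le t_0+w$,
$$\partial_t\Omega(A,t)\ge B\big(\|\Omega(A',t)\|-\Omega(A,t)\big).\tag{10}$$
Writing $X'=X(A')$, it suffices to show that
$$\mathcal D:=B\big(\|e^{-s(X'-X)}\|-1\big)+gX(1-e^{-s})\le\kappa(1+\vartheta e^{sX}).$$

Let $\xi=1-(X'-X)$. By (4), $E[B'Z-BZ']=gZ+O(1)$. For interior $A$ we also have $dn/Z=1+O(B/n)$. Therefore
$$\xi=2J/g+O(B/n),\qquad B\,E\xi=B-gX+O(B/n),\qquad0\le gX-B\le CB^2/n.$$
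If $sX\ge4k\log n$, then $\vartheta e^{sX}\ge n^k$, while $\mathcal D\le n^{O(1)}$. The claim then holds because $k\ge k_1\to\infty$.

Otherwise $sB\le Ck\log n$. In this case $(B/n)e^{4s/g}=O(1)$: this is clear for $s\le1$, and for $s>1$ the quantity is at most $C\delta^{1-4/d}\log n$. The tail bound in (4) now gives
$$Ee^{2s\xi}\le1+2sE\xi+2s^2E[\xi^2e^{2s|\xi|}]\le1+2sE\xi+Cs^2(B/n)e^{4s/g}.$$
Take square roots and use $g\ge4$. This gives $\|e^{-s(X'-X)}\|\le e^{-s}(1+sE\xi)+Cs^2B/n$. Hence
$$\mathcal D\le(gX-B)(1-e^{-s}-se^{-s})+C(sB+s^2B^2)/n\le\kappa,$$
because $1-e^{-s}-se^{-s}\le s^2$. This proves (10).

Integrate (10) and average over $W$. By Minkowski's inequality, $E_W\Omega$ satisfies the reverse of (8) on interior sets. Using (9) and downward induction on $|A|$, we obtain $\mathcal N\le(1+o(1))E_W\Omega$, with the same factor $1+o(1)$ for all $A$.

*Step 3: evaluation.* Now let $A$ be the fixed $k$-set, and let $s=s(t_0+w)$. We have $X\ge\alpha-2e(A)/g$, and $e(A)$ is stochastically dominated by a Binomial$(dk,2k/n)$ variable. So, over the exposure of $A$,
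$$\|e^{-sX}\|\le e^{-\alpha s}\exp(Ck^2\delta^{-4/d}/n)=e^{-\alpha s+\mathrm{err}}$$
by (3). Also $\kappa(t_0+w)=\mathrm{err}$ and $\vartheta=o(e^{-\alpha s})$. Thus
$$\|\Phi(A,t_0+w)\|\le e^{\mathrm{err}}E_We^{-\alpha s}.$$

The function $f(u)=\log(\exp(\sigma Me^u/n)-1)$ is convex, being the logarithm of a positive sum of exponentials. It has $f'(0)=1+O(m/n)$. With $u=\log(W/M)$, the weighted AM–GM inequality gives
$$e^s=1+(\delta^{-\sigma}-1)e^{gw+f(u)-f(0)}\ge\delta^{-\sigma}\exp\big((1-\delta^\sigma)(gw+f'(0)u)\big).$$
So $e^{-\alpha s}\le\delta^ke^{-dkw+\mathrm{err}}(W/M)^{-\alpha'}$, where $\alpha'=\alpha(1-\delta^\sigma)f'(0)$. Finally,
$$E(W/M)^{-\alpha'}\le M^{\alpha'}\frac{\Gamma(M'-\alpha')}{\Gamma(M')}+o(1).$$
This is $e^{O(k)}$, since $k=o(M)$. For $k=k_1$, Stirling's formula bounds it by
$$\exp\Big(\frac{\alpha'^2}{2M}+O\Big(\frac km+\frac{k^3}{m^2}\Big)+o(1)\Big)\le\exp\Big(\frac{\alpha^2}{2m}+o(1)\Big).$$
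This proves the lemma. ∎

### E. Uniformity of a Sample

For a $k$-set $A$, let $F_A=P(\mathcal G,\ A\subseteq H_h\mid G)$. A uniform $h$-set contains $A$ with probability $\bar F_k=\binom hk/\binom nk$. By symmetry, $\mu_k=EF_A^2/\bar F_k^2$ does not depend on the choice of $A$.

**Lemma 7:** Uniformly, $\mu_k\le1+o(1)$ for $k\le k_1$, and $\mu_k\le C^k$ for all $k\le h$.

*Proof:* For $k<k_1$, the ratio $F_A/\bar F_k$ is the average of $F_{A'}/\bar F_{k_1}$ over the $k_1$-sets $A'\supseteq A$. So $\mu_k\le\mu_{k_1}$, and we may assume $k\ge k_1$.

Let $\tau$ be the time from attempt $m$ until $h$ healthy nodes remain. Put $\beta=dk$ and $t_1=t_0+w$. The infection enters $A$ at rate at most $\beta$, so the strong Markov property gives
$$\Phi(A,t_1)\ge E\big[1_{\mathcal G}\,1\{A\subseteq H_h,\ \tau\le t_1\}\,e^{-\beta(t_1-\tau)}\mid G\big].\tag{11}$$
Condition on the graph, the first $m$ attempts and the order of infection. These determine $\mathcal G$ and $H_h$. On $\mathcal G$, the time $\tau$ is a sum of independent exponentials with rates $B_j$, for $j_0\le j<n-h$. Its mean is $t_0+O(\zeta)$ and its variance is $O(1/h)$.

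Thus $|\tau-t_0|\le w$ with probability at least $1/2$, and $\Phi(A,t_1)\ge e^{-O(k)}F_A$. Lemma 6 and the bound $\bar F_k\ge(\delta/e)^k$ give $\mu_k\le C^k$.

Now take $k=k_1$. Then $\beta=o(h)$ while $B_j\ge h$, so under the same conditioning
$$E[e^{\beta\tau};\tau\le t_1]=\tilde P(\tau\le t_1)\prod_j\frac{B_j}{B_j-\beta},$$
where $\tilde P$ uses the rates $B_j-\beta$. Under $\tilde P$, the mean of $\tau$ is $t_0+O(\zeta+k/h)=t_0+o(w)$ and its variance is $o(w^2)$. So $\tilde P(\tau\le t_1)\to1$.

Use $B_j\le gj+2$ for $j\le n/2$, and $B_j\le d(n-j)$ otherwise. The logarithm of the product is then at least
$$\beta\sum_j\frac1{B_j}+\frac{\beta^2}2\sum_j\frac1{B_j^2}\ge\beta t_0+\frac{\alpha^2}{2m}+\frac{k^2}{2h}-o(1).$$
Insert this in (11) and apply Lemma 6. The terms $\alpha^2/(2m)$ and $dkw$ cancel, leaving
$$\|F_A\|\le\delta^ke^{-k^2/(2h)+o(1)}=(1+o(1))\bar F_k.$$
The last step holds because $k/h$, $k^3/h^2$ and $k^2/n$ tend to $0$ by (3). ∎

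## V. Limits of Detection

**Theorem 3:** Fix $q\in(0,1)$, an integer $d\ge10^8$, and $a\in[1/2,\gamma(d))$. For large even $n$, there are a connected $d$-regular graph with unit weights and a time $t$ with the following properties.

1. Whp, $|H|=n^{a+o(1)}$.
2. The law of the reports is within $o(1)$, in total variation, of a mixture of random sicknesses with the same $q$ and with $p\ge1-n^{-1/4}$.

Hence any test whose Type I error tends to $0$ uniformly over these $p$ has Type II error tending to $1$.

*Proof:* First fix $h\in\mathcal H$ and $r\in[qn/2,(1+q)n/2]$. Let the reporting set be a uniform $r$-subset of $V\setminus H_h$. Given $G$, let $L$ be the density of its law, restricted to $\mathcal G$, relative to a uniform $r$-subset of $V$.

Take two independent epidemics on $G$, and let $I=|H_h\cap H_h'|$. Averaging over $G$ and the uniform $r$-set,
$$EL^2=\frac{\binom nr}{\binom{n-h}r^2}\,E\Big[1_{\mathcal G}1_{\mathcal G'}\binom{n-2h+I}r\Big].$$
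Expand $\binom{n-2h+I}r=\sum_k\binom Ik\binom{n-2h}{r-k}$. This gives
$$EL^2=\sum_{k\le h}\pi_k\mu_k,\qquad\pi_k=\frac{\binom nr\binom{n-2h}{r-k}\binom nk\bar F_k^2}{\binom{n-h}r^2}.$$
The same calculation for a uniform $h$-set shows that $\sum_k\pi_k=1$. Also $\pi_{k+1}/\pi_k\le Cn\delta^2/(k+1)$. So $\pi_k\le(Cn\delta^2/k)^k\le n^{-\epsilon k/2}$ for $k>k_1$.

By Lemma 7, $EL^2\le1+o(1)$. Since $EL=P(\mathcal G)\to1$, we get $E|L-1|\to0$. Up to $o(1)$ in total variation, the reporting set is therefore uniform and independent of $G$.

It remains to pass to a fixed time. Let $t=\sum_{j<n-n^a}1/b_j$, and condition as in Lemma 7. On $\mathcal G$, the time at which $h$ healthy nodes remain has variance $O(1)$. At the two ends of $\mathcal H$, its mean lies on opposite sides of $t$, at distance at least $c\log\log n$. So $|H|\in\mathcal H$ whp.

The conditional probability that $|H|=h$ equals $f_h(t)/B_{n-h}$. Here $f_h$ is the density of $\sum_{j\le n-h}E_j/B_j$, and the $E_j$ are independent unit exponentials. On $\mathcal G$ we have $B_1=d$ and $B_2=2d-2$, by (G3) and integrality. So the sum of the first two terms has a fixed bounded Lipschitz density.

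Replacing $B_j$ by $b_j$ for $j\ge3$ therefore changes $f_h(t)$ by $O(\zeta)$, and gives a deterministic value $\bar f_h(t)$. By (G1) and (G3),
$$\sum_{h\in\mathcal H}\Big|\frac{f_h(t)}{B_{n-h}}-\frac{\bar f_h(t)}{b_{n-h}}\Big|=O(\zeta\log n)=o(1).$$
Up to $o(1)$ in total variation, $|H|$ is thus independent of the graph and the order of infection.

Given $|H|=h$, the number of reports is Binomial$(n-h,q)$. This law has the same mean as Binomial$(n,q(1-h/n))$, and the ratio of the variances tends to $1$. By the local limit theorem, the two laws are within $o(1)$ in total variation.

Together with the first part, this shows that the law of $Y$ given $G$ is, on average over $G$, within $o(1)$ of one fixed mixture of random sicknesses with $p=1-h/n$. Since $G$ is simple and satisfies (G1) with probability bounded away from $0$, some simple connected graph has both stated properties. ∎

The reports of a random sickness depend only on $pq$. So the same obstruction arises when $p$ is known and matched but $q$ is unknown.

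**Theorem 4:** Fix $q\in(0,1)$, an integer $d\ge10^8$, and $K>0$. For large even $n$, there is a connected $d$-regular graph with unit weights such that the following holds. If $n-E|S|\le K\sqrt n$, then no test has both errors tending to $0$ against the matched random sickness, even if it knows $t$, $p$ and $q$.

*Proof:* Take $a=1/2$ and $h=\lceil2K\sqrt n\rceil$. With $I$ as above, let $\Xi(G)=E[1_{\mathcal G}1_{\mathcal G'}(1-q)^{-I}\mid G]$. By Lemma 7,
$$E\,\Xi=\sum_k\Big(\frac q{1-q}\Big)^k\binom nk\bar F_k^2\mu_k\le\sum_k\frac{(Ch^2/n)^k}{k!}=O(1).$$
Choose a simple graph with $\Xi(G)=O(1)$ and $P(\mathcal G\mid G)\to1$. It is connected, by (G1). By Markov's inequality, the event $\mathcal A=\mathcal G\cap\{|H|\le h\}$ has probability at least $1/2-o(1)$. On this event, $H\subseteq H_h$.

Let $P_\rho$ be the law of independent Bernoulli$(\rho)$ reports. Given $H$, the reports have density $\prod_{v\in H}(1-Y_v)/(1-q)$ relative to $P_q$. Two such densities have inner product $(1-q)^{-|H\cap H'|}$. Let $\mathcal R$ be the set of report vectors that a test labels Epidemic. By Cauchy–Schwarz,
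$$P(\mathcal A,\ Y\in\mathcal R)\le\big(\Xi(G)\,P_q(\mathcal R)\big)^{1/2}.$$
Since $1-p\le K/\sqrt n$, the density of $P_q$ relative to $P_{pq}$ has bounded second moment. So if the Type I error $P_{pq}(\mathcal R)$ tends to $0$, then so does $P_q(\mathcal R)$. The Type II error is then at least $1/2-o(1)$. ∎

## VI. Conclusion

With bounded degrees and weights and a fixed reporting probability, an epidemic of diverging size remains detectable long after the healthy fraction has become negligible. Against a known matched sickness, $\omega(\sqrt n)$ expected healthy nodes suffice. Against an unknown one, $n^{\gamma(\Delta)+\epsilon}$ healthy nodes suffice. For $q<1$, both thresholds are attained by regular graphs of large degree, so $3/4$ is the least exponent that works for all degree bounds when the sickness is unknown. We have not determined whether $\gamma(\Delta)$ is optimal for small or non-integer $\Delta$.
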